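\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Bercea's Bounds for the Traveling Salesman Problem with Neighborhoods on Uniform Disks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$ disjoint disks of radius $R$ in the plane, the shortest tour of the centers exceeds the shortest tour of the disks by at most $2Rn$. Bercea showed that if $n\geq 4$ and the optimal tour of the disks does not lie on a line, then this excess is at most $1.999Rn$ or the two lengths are within a factor of $2$. We prove the same alternative in about a page, with $1.99$ in place of $1.999$, for all $n\geq 3$ and with no exception for lines. The idea is to order the centers by their \emph{closest} points on the tour. In that order, one inequality holds for every two consecutive edges, and the result follows by summing it. We also give a short derivation of the accompanying approximation factors, which hold up to an additive $O(R)$ term. They improve from $3.53$ to $3.48$ for disjoint uniform disks and from $6.728$ to $6.59$ for overlapping uniform disks.
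\end{abstract}

\section{Introduction}

In the Traveling Salesman Problem with Neighborhoods (TSPN), the input is a family of regions and the goal is a shortest closed curve that meets each of them. The study of its approximability began with Arkin and Hassin~\cite{AH}. When the regions are points, Arora~\cite{Arora} and Mitchell~\cite{Mitchell} gave polynomial time approximation schemes, whereas for general regions the problem is APX-hard~\cite{SS}. This paper concerns disks of a common radius $R$ in the plane.

For disjoint disks there is an approximation scheme~\cite{DM,Spirkl}, but a much simpler strategy is to tour the centers. Write $TSP^*$ for a shortest tour of the $n$ centers and $TSPN^*$ for a shortest tour of the disks. Dumitrescu and Mitchell~\cite{DM} analyzed this strategy by adding to $TSPN^*$ a round trip to each center, which shows that
\begin{equation}\label{eq:trivial}
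|TSP^*|\leq |TSPN^*|+2Rn.
\end{equation}
They combined this with a packing bound to obtain the factor $1+8/\pi<3.547$. For disks that may overlap, Dumitrescu and T\'oth~\cite{DT} obtained the factor $6.75$ by a reduction to the disjoint case. These factors, like those below, are asymptotic: they allow an additive term of $O(R)$.

H\"ame, Hyyti\"a and Hakula~\cite{HHH} conjectured that for small $R$ the detour term $2Rn$ can be replaced by $\sqrt3Rn$. Motivated by this question, Bercea~\cite[Theorem~1]{Bercea} proved that for $n\geq4$ disjoint disks, either $TSPN^*$ lies on a line, or the detour is at most $1.999Rn$, or $|TSP^*|\leq 2|TSPN^*|$. The same theorem lowers the two approximation factors to $3.53$ and $6.728$. Its proof isolates certain three-edge subpaths of an optimal tour, called $\beta$-triads, and shows that they are edge disjoint. It then averages over two visiting orders, using the three-disk case of the conjecture, and balances several parameters. We know of no other proof.

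\paragraph*{Contributions.}
We give a short proof of the following statement, which contains Bercea's theorem.

\begin{theorem}\label{thm:main}
Every set of $n\geq 3$ disjoint disks of radius $R$ satisfies at least one of the inequalities
\begin{itemize}
\item $|TSP^*|\leq |TSPN^*|+1.99Rn$,
\item $|TSP^*|\leq 2\cdot|TSPN^*|$.
\end{itemize}
Moreover, for any number of disks of radius $R$, one can compute in polynomial time a tour of length at most $3.48\,|TSPN^*|+7R$ if the disks are disjoint, and at most $6.59\,|TSPN^*|+18R$ in general. In the disjoint case it is a tour of the centers.
\end{theorem}

We take two ideas from~\cite{Bercea}. One is to charge the detour to edges. The other is that two consecutive edges of nearly maximal detour, one of them short, send the tour back through a disk it has already met. In~\cite{Bercea} each disk is represented by a boundary point, so such a return can really occur, and the $\beta$-triads are needed to account for it.

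Our change is to represent each disk by the point of the tour closest to its center. Nearly maximal detour then requires the entire tour to stay at distance almost $R$ from that center, so a deep return is impossible. The resulting argument needs only one visiting order, does not classify the edges, and makes no use of the optimality of the tour. Its tools are the triangle inequality, the parallelogram law and Jensen's inequality. Summing an inequality over triples of consecutive disks is a device also used by Tekdas, Bhadauria and Isler~\cite{TBI}, for a lower bound on the tour length.

The approximation factors need only a small change to the packing argument of~\cite{DM}. For them we quote three earlier results, all of which~\cite{Bercea} also quotes: the approximation scheme for points, a bound on the area swept by a moving disk, and the reduction of~\cite{DT}. No result of~\cite{Bercea} is used.

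\paragraph*{Preliminaries.}
We scale so that $R=1$. Disks are closed. We write $|\Gamma|$ for the length of a curve, $|AB|$ for the distance between two points and $\|v\|$ for the Euclidean norm of a vector. A tour of the disks is a closed curve that meets all of them. By shortcutting, an optimal tour may be taken to be polygonal.

\section{Closest Points and a Structural Theorem}\label{sec:structure}

Let $\Gamma$ be any tour, of length $L$, of $n\geq3$ disjoint unit disks. For each center, fix one moment at which $\Gamma$ is closest to it. Label the centers $O_1,\dots,O_n$ in the cyclic order of these moments, and let $P_1,\dots,P_n$ be the corresponding points of $\Gamma$. Indices are taken modulo $n$. Put $r_i=|O_iP_i|$. Then $r_i\leq1$, and
\begin{equation}\label{eq:closest}
|O_iX|\geq r_i\qquad\text{for every point $X$ of $\Gamma$.}
\end{equation}

Let $\ell_i$ be the length of the arc of $\Gamma$ from $P_i$ to $P_{i+1}$, so that $\sum_i\ell_i=L$. We define the \textbf{saving} of the edge $O_iO_{i+1}$ as
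\[
s_i=\ell_i+2-|O_iO_{i+1}|.
\]
The triangle inequality gives $|O_iO_{i+1}|\leq r_i+\ell_i+1$, and hence
\begin{equation}\label{eq:depth}
s_i\geq 1-r_i\geq0.
\end{equation}
The polygon $O_1\cdots O_n$ has length $L+2n-\sum_is_i$, so our task is to bound the savings from below.

\subsection{Consecutive Edges}

A single edge may save nothing, but two consecutive edges always save something. To show this we use a quantitative form of the triangle inequality.

\begin{lemma}\label{lem:vectors}
If $t>0$ and the vectors $u,v,w$ satisfy $\|u\|,\|v\|\leq t$ and $\|w\|\leq1$, then
\[
\|u-w\|+\|v-w\|\leq 2t+2-\frac{\|u-v\|^2}{4t(t+1)}.
\]
\end{lemma}

\begin{proof}
Let $d=\|u-v\|$. We will twice use the estimate $\sqrt{M^2-y}\leq M-y/(2M)$, valid for $M>0$ and $y\leq M^2$. By the parallelogram law, $\|u+v\|\leq\sqrt{4t^2-d^2}\leq 2t-d^2/(4t)$. Therefore
\begin{align*}
\bigl(\|u-w\|+\|v-w\|\bigr)^2
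&\leq 2\|u-w\|^2+2\|v-w\|^2\\
&=2\|u\|^2+2\|v\|^2+4\|w\|^2-4\langle u+v,w\rangle\\
&\leq 4t^2+4+4\|u+v\|\;\leq\;(2t+2)^2-d^2/t.
\end{align*}
Take square roots and apply the estimate with $M=2t+2$.
\end{proof}

Define
\[
g(x)=\frac{1}{(x+3)^2+1}.
\]
For $x\geq0$ this function is decreasing, and it is convex because $g''(x)=\bigl(6(x+3)^2-2\bigr)g(x)^3>0$.

\begin{lemma}\label{lem:pair}
For every $i$, we have $s_i+s_{i+1}\geq g(\ell_i+\ell_{i+1})$.
\end{lemma}

\begin{proof}
After relabeling and possibly reversing $\Gamma$, we may assume that $i=1$ and $\ell_1\leq\ell_2$. Put $t=\ell_1+1$ and $s=s_1+s_2$.

Consider the path that follows $\Gamma$ from $P_2$ to $P_3$ and then goes straight to $O_3$. Let $X$ be the point reached after walking a length $t$ along it, or let $X=O_3$ if the path is shorter than $t$. The path has length at most $\ell_2+1$, so in both cases $|XO_3|\leq\ell_2-\ell_1$. Consequently,
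\begin{equation}\label{eq:far}
|O_1O_2|+|XO_2|\;\geq\;|O_1O_2|+|O_2O_3|-(\ell_2-\ell_1)\;=\;2t+2-s.
\end{equation}

Next, $|O_1X|\geq r_1$. If $X$ is on $\Gamma$, this is~\eqref{eq:closest}. Otherwise $X$ lies in the third disk, which is disjoint from the first, so $|O_1X|\geq1\geq r_1$.

Both $O_1$ and $X$ are within distance $t$ of $P_2$, and $O_2$ is within distance $1$ of $P_2$. We may thus apply Lemma~\ref{lem:vectors} to $u=O_1-P_2$, $v=X-P_2$ and $w=O_2-P_2$. Comparing its conclusion with~\eqref{eq:far} yields
\[
4t(t+1)\,s\;\geq\;|O_1X|^2\;\geq\;r_1^2\;\geq\;2r_1-1\;\geq\;1-2s,
\]
where the last step uses~\eqref{eq:depth}. Hence $s\geq 1/\bigl((2t+1)^2+1\bigr)=g(2\ell_1)\geq g(\ell_1+\ell_2)$.
\end{proof}

\subsection{Structural Theorem}

\begin{theorem}\label{thm:structure}
If $n\geq3$ disjoint unit disks have a tour of length $L$, then
\[
|TSP^*|\leq L+2n-\frac n2\cdot g\Bigl(\frac{2L}{n}\Bigr).
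\]
\end{theorem}

\begin{proof}
The $n$ numbers $\ell_i+\ell_{i+1}$ have average $2L/n$. By Lemma~\ref{lem:pair} and Jensen's inequality,
\[
2\sum_{i=1}^n s_i\;\geq\;\sum_{i=1}^n g(\ell_i+\ell_{i+1})\;\geq\;n\cdot g\Bigl(\frac{2L}{n}\Bigr).
\]
The claim follows from $|TSP^*|\leq L+2n-\sum_is_i$.
\end{proof}

\section{Improved Bounds on TSPN}

The first half of Theorem~\ref{thm:main} will follow at once from Theorem~\ref{thm:structure}. For the approximation factors, we also need to bound the number of disjoint disks that a tour can meet. We start from a standard fact.

\begin{lemma}[\cite{DM,DT}]\label{lem:sweep}
The points within distance $x$ of a polygonal curve of length $L$ in the plane form a set of area at most $2xL+\pi x^2$.
\end{lemma}

Indeed, a disk of radius $x$ moving along the curve covers area $\pi x^2$ at the start and at most $2x|e|$ of new area along each edge $e$. Dumitrescu and Mitchell take $x=2$, so that the input disks are covered completely, and obtain $n\leq\frac4\pi L+4$. It is slightly better to take $x=\sqrt3$ and count only a part of each disk. Counting the part of a region that is near the tour is familiar from packing lemmas for fat regions, such as the one in~\cite{EFS}.

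\begin{lemma}\label{lem:packing}
If $n$ disjoint unit disks in the plane have a tour of length $L$, then $n\leq1.238L+3.4$.
\end{lemma}

\begin{proof}
We may assume that the tour is polygonal and that $n\geq2$. The tour then contains a boundary point $P$ of each disk $D$. Inscribe an equilateral triangle $PUV$ in $D$; its sides have length $\sqrt3$. The chords from $P$ that run between $PU$ and $PV$ have length at least $\sqrt3$, and the other chords from $P$ are shorter. So the part of $D$ within distance $\sqrt3$ of $P$ consists of a sector of radius $\sqrt3$ and angle $\pi/3$, together with the two caps cut off by $PU$ and $PV$. Its area is
\[
\frac\pi2+2\Bigl(\frac\pi3-\frac{\sqrt3}{4}\Bigr)>2.799.
\]
These $n$ parts are disjoint, so Lemma~\ref{lem:sweep} gives $2.799\,n\leq2\sqrt3L+3\pi$, which implies the claim.
\end{proof}

\subsection{Disjoint Uniform Disks}

\begin{proof}[Proof of Theorem~\ref{thm:main} for disjoint disks]
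Let $L=|TSPN^*|$, and first let $n\geq3$. If $L\geq2n$, then~\eqref{eq:trivial} gives $|TSP^*|\leq2L$. If $L<2n$, then $g(2L/n)\geq g(4)=1/50$, and Theorem~\ref{thm:structure} gives $|TSP^*|\leq L+1.99n$. This proves the alternative.

Now let $n$ be arbitrary, and compute a $1.001$-approximate tour $T$ of the centers in polynomial time~\cite{Arora,Mitchell}. By~\eqref{eq:trivial} and Lemma~\ref{lem:packing},
\begin{equation}\label{eq:disjoint}
|T|\leq1.001\,(L+2n)\leq1.001\,(3.476L+6.8)\leq3.48L+7,
\end{equation}
as required.
\end{proof}

Section~\ref{sec:structure} never uses planarity. The alternative in Theorem~\ref{thm:main} therefore holds, with the same constants, for $n\geq3$ disjoint balls of radius $R$ in Euclidean space of any dimension.

\subsection{Overlapping Uniform Disks}

We pass to the general case through the reduction of Dumitrescu and T\'oth, as in~\cite[Section~3.2]{Bercea}. It selects disjoint disks greedily from left to right, and routes the tour along a short curve beside each selected disk in order to meet the discarded ones.

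\begin{lemma}[{\cite[Section~5]{DT}}]\label{lem:reduction}
Given a finite set of unit disks in the plane, one can select in polynomial time a subset $\mathcal I$ of pairwise disjoint disks with the following property. Any tour $T_{\mathcal I}$ of the centers of $\mathcal I$ can be converted in polynomial time into a tour $T$ of all the disks with
\[
|T|\leq|T_{\mathcal I}|+Ak+B,
\]
where $k$ is the number of disks in $\mathcal I$, $A=2(\frac\pi6+\sqrt3-1)<2.512$ and $B=4-\sqrt3<2.27$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} for overlapping disks]
Let $L=|TSPN^*|$, and apply Lemma~\ref{lem:reduction} with a $1.001$-approximate tour $T_{\mathcal I}$. Since $TSPN^*$ meets every disk of $\mathcal I$, an optimal tour of these disks has length at most $L$. Thus $|T_{\mathcal I}|\leq3.48L+7$ by~\eqref{eq:disjoint}, and $k\leq1.238L+3.4$ by Lemma~\ref{lem:packing}. It follows that
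\[
|T|\leq3.48L+7+2.512\,(1.238L+3.4)+2.27\leq6.59L+18.\qedhere
\]
\end{proof}

In~\cite{Bercea}, the factors $3.53$ and $6.728$ come from an improved detour term together with the older packing bound $n\leq\frac4\pi L+4$. Theorem~\ref{thm:structure} recovers them by that route too. For $n\geq3$ disjoint disks, either $L>n$ and~\eqref{eq:trivial} gives the factor $3$, or $L\leq n$ and the detour is at most $(2-\frac12g(2))n=\frac{103}{52}n$. The asymptotic factor is thus at most $1+\frac4\pi\cdot\frac{103}{52}<3.523$, and Lemma~\ref{lem:reduction} adds $4A/\pi<3.198$ to it. With a $1.001$-approximate tour of the centers, the resulting factors are below $3.53$ and $6.728$.

\end{document}
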